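# The Asymptotically Sharp Error Tolerance of the Inexact Barzilai-Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact Barzilai-Borwein algorithm for symmetric positive definite linear systems with condition number $\kappa$. Both the direction and the stepsize are formed from approximate residuals $\tilde g_k$ satisfying $\|\tilde g_k-g_k\|\le\eta\|\tilde g_k\|$. Hu and Dai proved R-linear convergence when $\eta$ is below an unspecified dimension-dependent constant, which is at most $1/(9\kappa^2)$. Let $\eta^*(\kappa)$ be the supremum of the tolerances that guarantee convergence in every dimension. We prove that $1/(70\kappa)\le\eta^*(\kappa)\le 1/(2\kappa)$ for all $\kappa>1$, and that $2\kappa\,\eta^*(\kappa)\to1$ as $\kappa\to\infty$. If $\eta\le c/\kappa$ with a fixed $c<1/2$, the convergence factor is at most $1-(2-o(1))/\kappa$ as $\kappa\to\infty$, which matches the worst case of the exact method to first order. These results apply to saddle point problems with a positive definite Schur complement. For a safeguarded algorithm whose errors are controlled by the previous residual, we also obtain an explicit dimension-free tolerance, which is not claimed to be sharp.

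**Keywords.** Saddle point problem, Barzilai-Borwein method, inexact gradient, error tolerance, R-linear convergence.

## 1. Introduction

Our starting point is the block system

$$\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ h\end{pmatrix}.\tag{1.1}$$

Here $A$ is symmetric positive definite, $C$ is symmetric positive semidefinite, and the Schur complement $\bar A=BA^{-1}B^T+C$ is assumed to be positive definite. Eliminating $u$ gives

$$\bar Ap=BA^{-1}f-h.\tag{1.2}$$

The Uzawa algorithm [1] is a gradient method with a fixed stepsize for (1.2). Each gradient costs one solve with $A$. In practice this solve is only approximate, a situation analyzed by Elman and Golub [5].

A good fixed stepsize requires spectral information. The Barzilai-Borwein (BB) stepsize [3],

$$\alpha_k=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\tag{1.3}$$

uses only the latest differences $s_{k-1}$ of iterates and $y_{k-1}$ of gradients. With exact gradients, it is well understood on strictly convex quadratics. Raydan [8] proved convergence, Dai and Liao [4] proved R-linear convergence, and Azmi and Kunisch [2] extended the latter to Hilbert spaces. For a Hessian with condition number $\kappa$, Li and Sun [7] obtained the factor $1-1/\kappa$ and exhibited a run with factor $(\kappa-1)/(\kappa+1)$. Yang and Yuan [11] showed that $(\kappa-1)/(\kappa+1)$ is the exact worst-case asymptotic factor. In [12] they constructed a Lyapunov function from the two extreme eigencomponents of the gradient.

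Hu and Dai [6] studied the method when the gradient $g_k$ is replaced, in both the direction and the stepsize, by a vector $\tilde g_k$ with $\|\tilde g_k-g_k\|\le\eta\|\tilde g_k\|$. They showed that it is well defined for $\eta\le1/(9\kappa^2)$. Their main theorem gives R-linear convergence for $\eta\le c_3$, where $c_3\le 1/(9\kappa^2)$ depends on the dimension and on the extreme eigenvalues. They left a realistic estimate of the tolerance as an open problem. Their proof, like the local nonlinear theory in [11], compares a perturbed run with an exact run over a finite horizon. We know of no later work that determines the tolerance.

Let $\eta^*(\kappa)$ be the supremum of those $\eta\in[0,1)$ for which the inexact method is well defined and converges for all admissible errors, all starting points, and all Hessians of condition number $\kappa$ in all dimensions. Our main result is

$$\lim_{\kappa\to\infty}2\kappa\,\eta^*(\kappa)=1.\tag{1.4}$$

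More precisely, we prove

$$\frac1{70\kappa}\le\eta^*(\kappa)\le\frac1{2\kappa}\qquad\text{for all }\kappa>1,\tag{1.5}$$

$$\tfrac1{20}\,\kappa^{-1/2}\le1-2\kappa\,\eta^*(\kappa)\le100\,\kappa^{-1/1500}\qquad\text{for all sufficiently large }\kappa.\tag{1.6}$$

For $2\kappa\eta\le1-100\kappa^{-1/1500}$ and $\kappa\to\infty$, the convergence factor is at most $1-(2-o(1))/\kappa$. Thus errors almost as large as the threshold leave the worst-case factor unchanged to first order. The constants are not optimized, and the upper estimate in (1.6) is informative only for astronomically large $\kappa$. For condition numbers met in practice, the relevant statement is (1.5).

The proof does not use comparison with exact runs. It uses quadratic forms that depend on the stepsize, together with a weighted integral of the square roots of their spectral tails. Several ingredients have earlier sources. The forms modify the norm $\|A^{-3/2}g\|$, in which Raydan and Svaiter [9] proved Q-linear convergence of the Cauchy-Barzilai-Borwein method. The separation of low and high eigencomponents goes back to [8]. The absorption step in Lemma 2.6 is in the spirit of Widman's hole-filling technique [10]. The weighted geometric mean that combines the two ends of the spectrum is taken from [11, Lemma 3].

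Section 2 contains the convergence theorems. Section 3 applies them to (1.1) and treats errors controlled by the previous residual. Section 4 constructs the runs that prove sharpness, and Section 5 discusses what remains open.

## 2. Inexact Barzilai-Borwein Method

In this section $A$ is any symmetric positive definite matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. The problem is

$$\min\ \tfrac12x^TAx-b^Tx,\tag{2.1}$$

and $g_k=Ax_k-b$. Norms are Euclidean, and $R_H(v)=v^THv/v^Tv$. The algorithm of [6] is the following.

**Algorithm 2.1** *(Inexact BB)*

*Step 1. Choose $x_0$, compute an approximation $\tilde g_0$ of $g_0$, and set $k=0$.*

*Step 2. If $\tilde g_k=0$, stop.*

*Step 3. If $k=0$, set $\tilde\alpha_0=1/R_A(\tilde g_0)$. Otherwise set $\tilde\alpha_k=s_{k-1}^Ts_{k-1}/s_{k-1}^T(\tilde g_k-\tilde g_{k-1})$, where $s_{k-1}=x_k-x_{k-1}$.*

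*Step 4. Set $x_{k+1}=x_k-\tilde\alpha_k\tilde g_k$, compute an approximation $\tilde g_{k+1}$ of $g_{k+1}$, increase $k$ by one and go to Step 2.*

The convergence proofs use only that $1/\tilde\alpha_0\in[\lambda_1,\lambda_n]$. By scaling, we assume throughout this section that $\lambda_1=1$ and $\lambda_n=\kappa$. We write

$$d_k=\tilde g_k,\quad \mu_k=1/\tilde\alpha_k,\quad r_k=R_A(d_k),\quad \xi_k=d_k-g_k,\quad \Delta_k=\xi_{k+1}-\xi_k.$$

The errors are arbitrary subject to

$$\|\xi_k\|\le\eta\|d_k\|,\qquad 0\le\eta<1.\tag{2.2}$$

With $\hat\eta=\eta/(1-\eta)$, this gives $\|\xi_k\|\le\hat\eta\|g_k\|$. Hence $d_k=0$ exactly when $g_k=0$. Our estimates for $\|g_k\|$ are trivial at termination, so we consider only nonzero gradients. The algorithm satisfies

$$\mu_kg_{k+1}=(\mu_kI-A)g_k-A\xi_k,\qquad d_{k+1}=(I-A/\mu_k)d_k+\Delta_k,\tag{2.3}$$

$$\mu_{k+1}=\mu_k\Big(1-\frac{d_k^Td_{k+1}}{\|d_k\|^2}\Big)=r_k-\mu_k\frac{d_k^T\Delta_k}{\|d_k\|^2}.\tag{2.4}$$

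We first bound the stepsizes.

**Theorem 2.2** *Consider Algorithm 2.1 under (2.2) with $\eta<1/(2\kappa+3)$, and put $\beta=2\eta\kappa/(1-3\eta)<1$. Then the algorithm is well defined, and for all $k$,*

$$1-\beta\le\mu_k\le\kappa+\beta,\qquad |\mu_{k+1}-r_k|\le\min\big\{\beta,\ 2\hat\eta\mu_k+\hat\eta\sqrt{\kappa r_k}\big\}.\tag{2.5}$$

**Proof** The first relation holds for $k=0$. Assume that it holds for $k$. From $\|\Delta_k\|\le\eta(\|d_k\|+\|d_{k+1}\|)$ and (2.3) we get

$$\|\Delta_k\|\le\hat\eta\big(\|d_k\|+\|(I-A/\mu_k)d_k\|\big).\tag{2.6}$$

By (2.4),

$$|\mu_{k+1}-r_k|\le\hat\eta\Big(\mu_k+\frac{\|(\mu_kI-A)d_k\|}{\|d_k\|}\Big).$$

The last quotient is at most $\max\{\mu_k,\kappa\}\le\kappa+\beta$, and also at most $\mu_k+\sqrt{\kappa r_k}$. Since $2\hat\eta(\kappa+\beta)=\beta$, the second relation follows. As $r_k\in[1,\kappa]$, the first relation then holds for $k+1$. *q.e.d.*

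The quadratic forms used below are built from

$$\Gamma=1.05,\qquad w(\theta,x)=1+\theta\,(1.1x^2-1.255x).$$

The parameter $\theta$ will equal one except at steps that the errors have made exceptionally long.

**Lemma 2.3** *Let $\theta,\theta'\in(0,1]$ and $x,y>0$. Put*

$$P=1-\theta+\theta(1-x)^2,\qquad G=\theta(x+x^2)+\theta'yP,$$

$$E=1.1\,\theta'y(y-\Gamma)(\theta x^2+y^2/\Gamma^2),\qquad \phi=\min\{1,\max\{\theta x,\theta'y\}\}.$$

*Then*

*(a) $0.64\le w(\theta,x)\le1+1.1\theta x^2$;*

*(b) $w(\theta',y)P\le w(\theta,x)-G/10+E$;*

*(c) $G\ge\frac34\phi(1+\theta x^2)\ge\frac23\phi\,w(\theta,x)$;*

*(d) $-E\le3\phi^2G$ if $\theta=\theta'=1$.*

**Proof** Part (a) follows from $1.255^2/4.4<0.36$.

For (b), write $w(\theta',y)=1+1.1\theta'y(y-\Gamma)-0.1\theta'y$. Then

$$w(\theta',y)P-w(\theta,x)=-\theta(0.1x^2+0.745x)-0.1\theta'yP+1.1\theta'y(y-\Gamma)(1-2\theta x+\theta x^2).$$

Now use $y(y-\Gamma)\le y(y-\Gamma)y^2/\Gamma^2$ and $2.2\,\theta' y(\Gamma-y)\le0.55\Gamma^2<0.645$.

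For (c), we have both

$$G\ge\min\{1,\theta x\}(1+\theta x^2)\qquad\text{and}\qquad G\ge\min\{1,\theta'y\}(1-\theta x+2\theta x^2).$$

Moreover, $1-\theta x+2\theta x^2-\frac34(1+\theta x^2)\ge\theta(x-\frac12)^2\ge0$. This proves the first inequality, and (a) gives the second.

For (d) we may assume $y\le\Gamma$. If $\max\{x,y\}\le1$, then by (c),

$$-E\le1.1\,\Gamma(1+\Gamma^{-2})\phi^3\le\tfrac94\phi^3\le3\phi^2G.$$

Otherwise $\phi=1$ and $-E\le1.1(\Gamma^2/4)(x^2+1)\le G$. *q.e.d.*

Let $H$ be a symmetric matrix with eigenvalues $\nu_i\in[1,K]$, and let $v^{(i)}$ be the coordinates of a vector $v$ in an orthonormal eigenbasis. For $\theta\in(0,1]$, $a\in(0,\Gamma]$ and $t\ge1$, define the seminorm

$$\|v\|_{\theta,a,t}=\Big(\sum_{\nu_i\ge t}\nu_i^{-3}\,w(\theta,a\nu_i)\,(v^{(i)})^2\Big)^{1/2}.$$

It is nonincreasing in $t$. Since $1+1.1\Gamma^2<1.5^2$, Lemma 2.3(a) gives

$$0.8K^{-3/2}\|v\|\le\|v\|_{\theta,a,1}\le1.5\|v\|.\tag{2.7}$$

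The next lemma describes the effect of one step on these seminorms.

**Lemma 2.4** *Let $v\ne0$, $\theta,\theta'\in(0,1]$ and $a,a'\in(0,\Gamma]$, with $a'R_H(v)\le\Gamma$. Put*

$$\hat v=[\theta(I-aH)-(1-\theta)I]v,\qquad N(t)=\|v\|_{\theta,a,t},\qquad \hat N(t)=\|\hat v\|_{\theta',a',t},$$

$$\ell=\min\{1,\max\{\theta a,\theta'a'\}\},\qquad \phi(t)=\min\{1,\ell t\}.$$

*Let $G_i$ be the value of $G$ at $x=a\nu_i$, $y=a'\nu_i$. For $0\le c\le\frac12$ put*

$$D_i=\frac{G_i(v^{(i)})^2}{10\,\nu_i^3},\qquad D(t)=\sum_{\nu_i\ge t}D_i,\qquad Z_c=\Big(\ell\sum_i\min\{\nu_i,1/\ell\}^{2c}D_i\Big)^{1/2}.$$

*(a) We have $\hat N(1)\le N(1)-Z_0/8$ and $Z_0\ge\ell N(1)/4$.*

*(b) If $\theta=\theta'=1$, then for all $t\ge1$,*

$$\hat N(t)\le N(t)-\tfrac18\sqrt{\phi(t)D(t)}+7\Big(\sum_{\nu_i<t}\phi(\nu_i)^2D_i\Big)^{1/2}.$$

*(c) If $\|H^{-1}z\|\le\varepsilon\|v\|$, then $\theta a\|z\|_{\theta',a',t}\le5\varepsilon K^{1-c}Z_c$ for all $t\ge1$.*

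**Proof** Apply Lemma 2.3 with $x=a\nu_i$ and $y=a'\nu_i$. The number $\phi$ there equals $\phi(\nu_i)$. The corresponding value $E_i$ of $E$ satisfies

$$\nu_i^{-3}E_i=1.1\,\theta'a'(\theta a^2+a'^2/\Gamma^2)\,(a'\nu_i-\Gamma).$$

The hypothesis $a'R_H(v)\le\Gamma$ therefore says that $\sum_i\nu_i^{-3}E_i(v^{(i)})^2\le0$. By convexity, $[\theta(1-x)-(1-\theta)]^2\le P$. Summing Lemma 2.3(b) over $\nu_i\ge t$ with the weights $\nu_i^{-3}(v^{(i)})^2$, we obtain

$$\hat N(t)^2+D(t)\le N(t)^2+S(t),\qquad S(t)=\sum_{\nu_i<t}\nu_i^{-3}\max\{-E_i,0\}(v^{(i)})^2.$$

Lemma 2.3(c) gives $D(t)\ge\phi(t)N(t)^2/15$. Omitting the argument $t$, we claim that

$$\hat N\le N-\tfrac18\sqrt{\phi D}+\tfrac98\sqrt S.\tag{2.8}$$

If $N=0$, then $\hat N=D=0$. If $N>0$ and $D\le N^2$, then $\hat N\le N-D/(2N)+\sqrt S$, and $D/(2N)\ge\sqrt{\phi D/60}$. If $D>N^2$, then $\hat N\le\sqrt S$ and $\sqrt D\le N+\sqrt S$. In each case (2.8) holds.

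Part (a) follows because $S(1)=0$ and $\phi(1)=\ell$. Part (b) follows because Lemma 2.3(d) gives $S(t)\le30\sum_{\nu_i<t}\phi(\nu_i)^2D_i$.

For (c), the Cauchy-Schwarz inequality gives $1/R_H(v)\le R_{H^{-1}}(v)\le\|H^{-1}v\|/\|v\|$. Hence $a'\|v\|\le\Gamma\|H^{-1}v\|$, and by Lemma 2.3(a),

$$\begin{aligned}\|z\|_{\theta',a',t}^2&\le\|H^{-3/2}z\|^2+1.1a'^2\|H^{-1/2}z\|^2\\&\le\varepsilon^2\big(\|v\|^2+1.1\Gamma^2K\|H^{-1}v\|^2\big)\le\big(1.5\,\varepsilon K^{1-c}\|H^{c-1}v\|\big)^2.\end{aligned}$$

Put $\alpha=\theta a$. The function $\ell\mapsto\ell\min\{\nu,1/\ell\}^{2c}$ is nondecreasing, and $\ell\ge\alpha/\Gamma$. Therefore

$$\ell\min\{\nu_i,1/\ell\}^{2c}\ge\frac{\alpha\nu_i^{2c}}{\Gamma(1+\alpha\nu_i)}.$$

Since $G_i\ge\alpha\nu_i(1+\alpha\nu_i)$, we get $Z_c^2\ge\alpha^2\|H^{c-1}v\|^2/10.5$. Finally, $1.5\sqrt{10.5}<5$. *q.e.d.*

Parts (a) and (c) already give the correct order of the tolerance for every $\kappa$.

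**Theorem 2.5** *Consider Algorithm 2.1 under (2.2) with $\eta\le1/(70\kappa)$. Then the algorithm is well defined, and*

$$\|g_k\|\le2\kappa^{3/2}\Big(1-\frac1{80\kappa}\Big)^k\|g_0\|.$$

**Proof** Theorem 2.2 applies with $\beta\le2/67$. Thus $\tilde\alpha_k\le\Gamma$, $\mu_k\le1.03\kappa$ and $\mu_{k+1}\ge\frac{65}{67}r_k$.

The angle $\psi$ between $g_k$ and $d_k$ satisfies $\sin\psi\le\eta$. The difference of the orthogonal projectors onto these two vectors has rank at most two, with nonzero eigenvalues $\pm\sin\psi$. Taking the trace against $A$ gives $R_A(g_k)\le r_k+(\kappa-1)\eta\le\frac{71}{70}r_k$. Hence $\tilde\alpha_{k+1}R_A(g_k)\le\Gamma$.

Apply Lemma 2.4 with $H=A$, $K=\kappa$, $v=g_k$, $\theta=\theta'=1$, $a=\tilde\alpha_k$, $a'=\tilde\alpha_{k+1}$, $z=-A\xi_k$, $\varepsilon=\hat\eta$ and $c=0$. By (2.3), $g_{k+1}=\hat v+az$. Since $\hat\eta\kappa\le1/69$ and $\ell\ge1/(1.03\kappa)$, the numbers $N_k=\|g_k\|_{1,\tilde\alpha_k,1}$ satisfy

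$$N_{k+1}\le N_k-\Big(\frac18-\frac5{69}\Big)Z_0\le\Big(1-\frac1{80\kappa}\Big)N_k.$$

The result follows from (2.7). *q.e.d.*

To reach the constant $1/2$, we must show that the errors in the direction become negligible, so that only the errors in the stepsize matter. This requires a stability result that permits direction errors of order $K^{\gamma-1}$ for some $\gamma>0$. From now on,

$$\gamma=1/500.$$

**Lemma 2.6** *Let $H$ be symmetric with eigenvalues in $[1,K]$. Let $T\ge1$ and $\varepsilon\ge0$ satisfy $T\varepsilon K^{1-\gamma}\le1/100$. For $0\le k\le m$, let $v_k\ne0$, $\theta_k\in(0,1]$ and $a_k\in(0,\Gamma]$, and assume that $\theta_ka_k\ge1/T$ whenever $\theta_k<1$. Suppose that for $k<m$,*

$$v_{k+1}=c_k\big([\theta_k(I-a_kH)-(1-\theta_k)I]v_k+\theta_ka_kz_k\big),\tag{2.9}$$

*where the $c_k$ are nonzero scalars, $\|H^{-1}z_k\|\le\varepsilon\|v_k\|$ and $a_{k+1}R_H(v_k)\le\Gamma$. Then*

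$$\|v_m\|\le2K^{3/2}|c_0\cdots c_{m-1}|\,\|v_0\|.$$

**Proof** After rescaling $v_k$ and $z_k$, we may assume $c_k=1$. Define the norm

$$\Psi_k(v)=T\|v\|_{\theta_k,a_k,1}+\gamma\int_1^\infty t^{\gamma-3/2}\|v\|_{\theta_k,a_k,t}\,dt.$$

Its second term is at most $\|v\|_{\theta_k,a_k,1}/249$, because $\gamma/(\frac12-\gamma)=1/249$. Fix $k<m$, and use the notation of Lemma 2.4 with $v=v_k$, $(\theta,a)=(\theta_k,a_k)$ and $(\theta',a')=(\theta_{k+1},a_{k+1})$. We claim that

$$\Psi_{k+1}(\hat v)\le\Psi_k(v)-Z_\gamma/16.\tag{2.10}$$

Suppose first that $\theta=\theta'=1$. Put $F(\nu)=\sqrt\ell\min\{\nu,1/\ell\}^\gamma$, so that $Z_\gamma^2=\sum_iF(\nu_i)^2D_i$. For $\nu\ge1$,

$$F(\nu)\le\sqrt\ell+\gamma\int_1^\nu t^{\gamma-3/2}\sqrt{\phi(t)}\,dt,$$

with equality when $\nu\le1/\ell$. Minkowski's inequality gives

$$Z_\gamma\le Z_0+\gamma\int_1^\infty t^{\gamma-3/2}\sqrt{\phi(t)D(t)}\,dt.\tag{2.11}$$

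The ratio $\phi(\nu)/F(\nu)=\sqrt\ell\min\{\nu,1/\ell\}^{1-\gamma}$ is nondecreasing. Hence

$$\begin{aligned}\int_1^\infty t^{\gamma-3/2}\Big(\sum_{\nu_i<t}\phi(\nu_i)^2D_i\Big)^{1/2}dt&\le Z_\gamma\int_0^\infty t^{\gamma-3/2}\sqrt\ell\min\{t,1/\ell\}^{1-\gamma}dt\\&=\Big(2+\frac1{1/2-\gamma}\Big)Z_\gamma\le4.01\,Z_\gamma.\end{aligned}\tag{2.12}$$

Multiply the first inequality of Lemma 2.4(a) by $T$, integrate Lemma 2.4(b) against $\gamma t^{\gamma-3/2}dt$, and add. By (2.11) and (2.12),

$$\Psi_{k+1}(\hat v)\le\Psi_k(v)-\big(\tfrac18-7\cdot4.01\,\gamma\big)Z_\gamma,$$

which implies (2.10).

Suppose next that $\min\{\theta,\theta'\}<1$. Then $\ell\ge1/T$, and Lemma 2.4(a) gives $\hat N(1)\le N(1)\le4TZ_0$. Therefore

$$\Psi_{k+1}(\hat v)\le TN(1)-\frac{TZ_0}8+\frac{4TZ_0}{249}\le\Psi_k(v)-\frac{TZ_0}{16}.$$

Since $Z_\gamma\le\ell^{-\gamma}Z_0\le TZ_0$, (2.10) holds again.

By Lemma 2.4(c) with $c=\gamma$,

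$$\Psi_{k+1}(\theta az_k)\le5\big(T+\tfrac1{249}\big)\varepsilon K^{1-\gamma}Z_\gamma\le Z_\gamma/16.$$

Thus $\Psi_{k+1}(v_{k+1})\le\Psi_k(v_k)$. It follows that $\|v_m\|_{\theta_m,a_m,1}\le\frac{250}{249}\|v_0\|_{\theta_0,a_0,1}$, and (2.7) completes the proof. *q.e.d.*

We now prove the main theorem by applying Lemma 2.6 twice, after shifting $A$ to just beyond each end of its spectrum. Near the threshold, an error in (2.4) can produce a step far longer than $2/\lambda_1$. The key observation is that such a step must follow a very short one, and is then compensated by the step after it.

**Theorem 2.7** *Consider Algorithm 2.1 under (2.2). Let $0<\delta\le1/100$ and*

$$\eta\le\min\Big\{\frac{1-5\delta}{2\kappa},\ \frac{10^{-4}\,\delta^3}{\kappa^{499/500}}\Big\}.\tag{2.13}$$

*Then the algorithm is well defined, and*

$$\|g_k\|\le2\kappa^{3/2}\delta^{-5/2}q^k\|g_0\|,\qquad q=\frac{(1+\delta)\kappa-(1-\delta)}{(1+\delta)\kappa+(1-\delta)}.\tag{2.14}$$

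**Proof** Put

$$\sigma=1-\delta,\quad\sigma'=(1+\delta)\kappa,\quad K=\kappa/\delta,\quad T=50/\delta,\quad\varepsilon=\hat\eta/\delta,\quad\varepsilon_0=\delta^2/1000.$$

By (2.13), $3\eta\le\delta/100$ and $\hat\eta\le1.01\eta$. Consequently,

$$\beta\le1-4\delta,\qquad\beta\le3\eta\kappa\le\frac{\delta\kappa}{100},\qquad\hat\eta\sqrt\kappa\le\frac{\varepsilon_0\delta}9,\qquad T\varepsilon K^{1-\gamma}\le\frac1{100}.\tag{2.15}$$

In particular, Theorem 2.2 applies and $\mu_k\ge4\delta$. The matrices

$$H_-=\frac{A-\sigma I}{\delta},\qquad H_+=\frac{\sigma'I-A}{\delta\kappa}$$

have their eigenvalues in $[1,K]$. If $H$ is either of them, then $\|H^{1/2}\xi_k\|\le\eta\sqrt K\|H^{1/2}d_k\|$. Also $\|g_k\|\ge(1-\eta)\|d_k\|$ and $\eta\sqrt K\le10^{-3}$. Hence

$$R_{H_\pm}(g_k)\le1.01\,R_{H_\pm}(d_k).\tag{2.16}$$

Fix $m$ with $g_m\ne0$. We prove (2.14) for $k=m$ in four parts.

*(i) The upper shift.* Put $\omega_k'=\sigma'-\mu_k$ and $\pi_k'=\omega_k'/\mu_k$. Then $\omega_0'\ge\delta\kappa$, and by (2.5) and (2.15),

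$$\omega_{k+1}'\ge\sigma'-r_k-\beta\ge0.99(\sigma'-r_k).$$

With $a_k=\delta\kappa/\omega_k'$, we obtain $a_0\le1$ and $a_{k+1}R_{H_+}(g_k)\le1.01/0.99<\Gamma$. In particular, all $a_k\le\Gamma$. By (2.3), the vectors $v_k=g_k$ satisfy (2.9) with

$$H=H_+,\qquad\theta_k=1,\qquad c_k=-\pi_k',\qquad z_k=A\xi_k/(\delta\kappa).$$

Moreover, $\|H_+^{-1}z_k\|=\|(\sigma'I-A)^{-1}A\xi_k\|\le\varepsilon\|g_k\|$. Lemma 2.6 yields

$$\|g_m\|\le2K^{3/2}\|g_0\|\prod_{k<m}\pi_k'.\tag{2.17}$$

*(ii) The lower shift.* Put $\rho_k=r_k-\sigma\ge\delta$. Since $\sqrt{r_k}\le r_k\le\rho_k/\delta$, (2.5) and (2.15) give

$$|\mu_{k+1}-\sigma-\rho_k|\le2\hat\eta\mu_k+\varepsilon_0\rho_k.\tag{2.18}$$

Call an index $k\ge1$ *exceptional* if $\mu_k-\sigma<0.97\rho_{k-1}$. Call all other indices, including $0$, *regular*. Let $\hat\rho_k=0.97\rho_{k-1}$ for exceptional $k$, and $\hat\rho_k=\mu_k-\sigma$ for regular $k$. Now define

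$$\omega_k=2\hat\rho_k-(\mu_k-\sigma),\qquad\theta_k=\frac{\hat\rho_k}{\omega_k},\qquad a_k=\frac\delta{\hat\rho_k},\qquad\pi_k=\frac{\omega_k}{\mu_k}.$$

Then $0<\theta_k\le1$ and

$$\omega_k[\theta_k(I-a_kH_-)-(1-\theta_k)I]=\mu_kI-A.$$

So $v_k=g_k$ satisfies (2.9) with $H=H_-$, $c_k=\pi_k$ and $z_k=-A\xi_k/\delta$. Here $\|H_-^{-1}z_k\|=\|(A-\sigma I)^{-1}A\xi_k\|\le\varepsilon\|g_k\|$. Furthermore $a_0\le1$, and $a_{k+1}R_{H_-}(g_k)\le1.01/0.97<\Gamma$ by (2.16).

For regular $k$ we have $\theta_k=1$ and $\pi_k=1-\sigma/\mu_k$. For exceptional $k$, write $\rho=\rho_{k-1}$ and $e=2\hat\eta\mu_{k-1}\le\beta$. By (2.18),

$$(1-\varepsilon_0)\rho-e\le\mu_k-\sigma<0.97\rho.$$

It follows that

$$0.02\rho<e<1,\qquad\rho<50,\qquad\mu_k<50,\qquad\omega_k\le0.95\rho+e<50,\tag{2.19}$$

$$\pi_k\le\frac{0.95\rho+e}{(1-\varepsilon_0)\rho+\sigma-e}.\tag{2.20}$$

In particular, $\theta_ka_k=\delta/\omega_k\ge1/T$. Lemma 2.6 yields

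$$\|g_m\|\le2K^{3/2}\|g_0\|\prod_{k<m}\pi_k.\tag{2.21}$$

*(iii) Compensation of exceptional steps.* We show that for every exceptional $k<m$,

$$\text{either }\ \pi_k\le1-\delta,\qquad\text{or }\ k+1\text{ is regular and }\ \pi_k\pi_{k+1}\le1-\delta.\tag{2.22}$$

If $e\le\frac12-2\delta$, then (2.20) gives

$$\pi_k\le\max\Big\{\frac{0.95}{1-\varepsilon_0},\ \frac{1/2-2\delta}{1/2+\delta}\Big\}\le1-\delta.$$

Suppose instead that $e>\frac12-2\delta$. Then $e>\beta/2=\hat\eta(\kappa+\beta)$, so $\mu_{k-1}>\kappa/2$. Also $1/\mu_{k-1}=2\hat\eta/e\le5\hat\eta$. The matrix $M=I-A/\mu_{k-1}$ commutes with $A$ and has norm at most one. By (2.3) and (2.6),

$$d_k=Md_{k-1}+\Delta_{k-1},\qquad\|\Delta_{k-1}\|\le2\hat\eta\|d_{k-1}\|.$$

Using (2.15), $\rho\ge\delta$ and $r_{k-1}<51$, we obtain

$$\|(A-\sigma I)^{1/2}d_k\|\le(\sqrt\rho+2\hat\eta\sqrt\kappa)\|d_{k-1}\|\le(1+\varepsilon_0)\sqrt\rho\,\|d_{k-1}\|,$$

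$$\|d_k\|\ge\Big(1-\frac{r_{k-1}}{\mu_{k-1}}-2\hat\eta\Big)\|d_{k-1}\|\ge(1-257\hat\eta)\|d_{k-1}\|\ge(1-\varepsilon_0)\|d_{k-1}\|.$$

Therefore $\rho_k\le(1+5\varepsilon_0)\rho$. Since $\mu_k<50$, (2.18) and (2.15) give

$$|\mu_{k+1}-\sigma-\rho_k|\le100\hat\eta+\varepsilon_0\rho_k\le13\varepsilon_0\rho_k.$$

Hence $k+1$ is regular and $\mu_{k+1}-\sigma\le(1+20\varepsilon_0)\rho$. This gives $\pi_{k+1}\le(1+20\varepsilon_0)\rho/(\rho+\sigma)$. Together with (2.20) and $e\le\beta\le(1-3\delta)\sigma$, we find

$$\pi_k\pi_{k+1}\le\frac{0.95\rho+\beta}{\rho+\sigma}\cdot\frac{1+20\varepsilon_0}{1-\varepsilon_0}\le(1-3\delta)(1+22\varepsilon_0)\le1-\delta.$$

This proves (2.22).

*(iv) Combination of the two bounds.* Put $\vartheta=\sigma/(\sigma+\sigma')\le\min\{1/2,1/\kappa\}$ and $Q_k=\pi_k^{1-\vartheta}(\pi_k')^\vartheta$. By (2.17) and (2.21), it suffices to prove

$$\prod_{k<m}Q_k\le q^m/\delta.\tag{2.23}$$

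For regular $k$, the weighted arithmetic-geometric mean inequality gives, as in [11],

$$Q_k\le(1-\vartheta)\Big(1-\frac\sigma{\mu_k}\Big)+\vartheta\Big(\frac{\sigma'}{\mu_k}-1\Big)=\frac{\sigma'-\sigma}{\sigma'+\sigma}=q.$$

We may therefore assume that an exceptional index exists. Then (2.19), (2.15) and (2.13) give

$$0.02\delta<\beta\le3\eta\kappa\le3\cdot10^{-4}\delta^3\kappa^\gamma.$$

In particular, $\kappa>\delta^{-4}\ge10^8$. Hence $\pi_k'\le\kappa/\delta\le\kappa^2$ for all $k$, and $\log q\ge-3/\kappa$.

By (2.22), each exceptional index starts a block of one or two indices on which the product of the $\pi_k$ is at most $1-\delta$. These blocks are disjoint. On each of them,

$$\log\prod Q_k\le-\frac\delta2+\frac{4\log\kappa}\kappa\le-\frac6\kappa\le2\log q,$$

where the middle inequality uses $\delta>\kappa^{-1/4}$ and $\kappa>10^8$.

The only block that can be cut off in (2.23) is one that starts at $k=m-1$. For that index, (2.20) and $\sigma-\beta\ge3\delta$ give $\pi_k\le1/(3\delta)$. Also $\vartheta\pi_k'\le\sigma/\mu_k\le1/(4\delta)$. Thus $Q_k\le7/(12\delta)\le q/\delta$, and (2.23) follows. *q.e.d.*

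The second restriction in (2.13) decays more slowly than $1/\kappa$, so it becomes inactive for large $\kappa$.

**Corollary 2.8** *Let $\kappa$ be so large that $\chi=100\kappa^{-1/1500}\le1/20$. If (2.2) holds with $\eta\le(1-\chi)/(2\kappa)$, then Algorithm 2.1 is well defined, and*

$$\|g_k\|\le\kappa^2\Big(1-\frac{2-\chi}\kappa\Big)^k\|g_0\|.$$

**Proof** Take $\delta=\chi/5=20\kappa^{-1/1500}$. The second entry in (2.13) equals $0.8/\kappa$, so (2.13) holds. Moreover, $2\delta^{-5/2}\le\kappa^{1/2}$ and $1-q\ge2(1-2\delta-1/\kappa)/\kappa\ge(2-5\delta)/\kappa$. *q.e.d.*

The constant $2$ in this rate cannot be increased, even when $\eta=0$. For $A=\mathrm{diag}(1,\kappa)$ and $g_0=(1,1)^T$, the exact method reduces $\|g_k\|$ by exactly the factor $(\kappa-1)/(\kappa+1)$ at every step [7, 11].

## 3. Inexact BB method for saddle point problems

We return to (1.1). Given $p_k$, an inner iteration produces $u_{k+1}$ with

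$$Au_{k+1}=f-B^Tp_k+\delta_k,\tag{3.1}$$

where $\delta_k$ is the inner residual. Let $g_k=\bar Ap_k-(BA^{-1}f-h)$ be the residual of (1.2). Its computable approximation is

$$\tilde g_k=Cp_k-Bu_{k+1}+h=g_k-BA^{-1}\delta_k.\tag{3.2}$$

Suppose that the inner iteration is stopped when $\|\delta_k\|\le\tau\|\tilde g_k\|$. Both sides of this test are available during the inner iteration, and (2.2) holds with $\eta=\tau\|BA^{-1}\|$. Hence Theorems 2.5 and 2.7 and Corollary 2.8 apply to (1.2), with $\kappa$ the condition number of $\bar A$. If $(u^*,p^*)$ solves (1.1), then

$$p_k-p^*=\bar A^{-1}g_k,\qquad u_{k+1}-u^*=A^{-1}\big(\delta_k-B^T(p_k-p^*)\big),\tag{3.3}$$

so both unknowns inherit the convergence factor.

The test used in [5, 6] involves the previous residual instead. Then $\|\tilde g_k-g_k\|/\|\tilde g_k\|$ can be arbitrarily large, and the stepsize is safeguarded.

**Algorithm 3.1** *(Safeguarded inexact BB for saddle point problems)*

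*Step 1. Choose $p_0$, a reference vector $\tilde g_{-1}$, bounds $0<\mu_-\le\mu_+$ and $\mu_0\in[\mu_-,\mu_+]$. Set $k=0$.*

*Step 2. Find $u_{k+1}$ satisfying (3.1) with $\|\delta_k\|\le\tau\|\tilde g_{k-1}\|$, and form $\tilde g_k$ by (3.2).*

*Step 3. If $k\ge1$, put $s_{k-1}=p_k-p_{k-1}$, and let $\mu_k$ be the projection of $s_{k-1}^T(\tilde g_k-\tilde g_{k-1})/s_{k-1}^Ts_{k-1}$ onto $[\mu_-,\mu_+]$. If $s_{k-1}=0$, take $\mu_k=\mu_{k-1}$.*

*Step 4. Set $p_{k+1}=p_k-\tilde g_k/\mu_k$, increase $k$ by one and go to Step 2.*

Theorem 3.2 of [6] gives R-linear convergence of such an iteration for an unspecified dimension-dependent tolerance. Lemma 2.4 gives an explicit tolerance that does not depend on the dimension.

**Theorem 3.2** *Suppose that $[\mu_-,\mu_+]$ contains the spectrum of $\bar A$, and put $K=\mu_+/\mu_-$. If*

$$\bar\eta:=\tau\|BA^{-1}\|\le\frac1{250K^{5/2}},$$

*then Algorithm 3.1 satisfies*

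$$\max\{\|g_k\|,\|\tilde g_k\|\}\le2K^{3/2}\Big(1-\frac1{128K}\Big)^k\max\{\|\tilde g_0\|,\|\tilde g_{-1}\|\},$$

*and $(u_{k+1},p_k)$ converges R-linearly to the solution of (1.1).*

**Proof** Divide $\bar A$ and all $\mu_k$ by $\mu_-$, and call the scaled matrix $H$. Its eigenvalues and the scaled $\mu_k$ lie in $[1,K]$. In the notation of Section 2, with $r_k=R_H(d_k)$,

$$d_{k+1}=(I-H/\mu_k)d_k+\Delta_k,\qquad\|\Delta_k\|\le\bar\eta(\|d_k\|+\|d_{k-1}\|).$$

Put $N_k=\|d_k\|_{1,1/\mu_k,1}$ for $k\ge0$, $N_{-1}=\|d_{-1}\|$ and $M_k=\max\{N_k,N_{k-1}\}$. By (2.7),

$$\|\Delta_k\|\le\frac{M_k}{100K},\qquad N_{k+1}\le\hat N+1.5\|\Delta_k\|,\tag{3.4}$$

where $\hat N=\|(I-H/\mu_k)d_k\|_{1,1/\mu_{k+1},1}$.

If $d_k=0$, then $\hat N=0$. If $d_k\ne0$ and $r_k\le\Gamma\mu_{k+1}$, then Lemma 2.4(a) gives $\hat N\le(1-1/(32K))N_k$.

In the remaining case, $r_k-\mu_{k+1}>r_k/21$. Projection onto an interval containing $r_k$ does not increase the distance to $r_k$. Hence (2.4) gives $r_k\|d_k\|\le21\mu_k\|\Delta_k\|$. Since $w(1,\nu/\mu_{k+1})\le2.1\nu^2$ for $\nu\ge1$, we get

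$$\hat N^2\le2.1\Big(1+\frac{r_k}{\mu_k^2}\Big)\|d_k\|^2\le2.1\cdot21^2\Big(\frac{\mu_k^2}{r_k^2}+\frac1{r_k}\Big)\|\Delta_k\|^2\le(44K\|\Delta_k\|)^2.$$

Thus $\hat N\le0.44M_k$.

In all cases, (3.4) yields $N_{k+1}\le(1-1/(64K))M_k\le\bar q^{\,2}M_k$, where $\bar q=1-1/(128K)$. By induction, $N_k\le\bar q^{\,k}M_0$ for $k\ge-1$. By (2.7),

$$\|d_k\|\le\tfrac{15}8K^{3/2}\bar q^{\,k}\max\{\|d_0\|,\|d_{-1}\|\}.$$

The assertions now follow from $\|g_k\|\le\|d_k\|+\bar\eta\|d_{k-1}\|$ and (3.3). *q.e.d.*

## 4. Worst-Case Examples

We now show that the constant $1/2$ cannot be increased, even in two dimensions. For large $\kappa$, the second example lies in the range covered by Theorem 2.2. Thus convergence can be lost while all stepsizes are still guaranteed to be positive and bounded.

**Theorem 4.1** *Let $A=\mathrm{diag}(1,\kappa)$ with $\kappa>1$.*

*(a) If $1/(2\kappa)<\eta<1$, there is a run of Algorithm 2.1 satisfying (2.2) for which $\tilde g_2\ne0$ and $\tilde\alpha_2$ is undefined.*

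*(b) If $\kappa$ is sufficiently large and $(1-\frac1{20}\kappa^{-1/2})/(2\kappa)\le\eta<1$, there is a run satisfying (2.2) for which all stepsizes are positive and $\|g_k\|$ is unbounded.*

**Proof** Call an index $k$ *aligned* if $d_k$ is a nonzero multiple of $(1,0)^T$, $g_k=(1+\eta)d_k$ and $|\mu_k-\kappa|\le1$. For small $\psi>0$, start with

$$d_0=(\psi,1)^T,\qquad\mu_0=R_A(d_0),\qquad g_0=(0,\kappa/\mu_0)^T.$$

As $\psi\to0$, we have $\mu_0\to\kappa$ and $\xi_0\to0$, so (2.2) holds at $k=0$. The next gradient is $g_1=(-\psi/\mu_0,0)^T$. Take $d_1=g_1/(1+\eta)$, which satisfies (2.2). By (2.4), $\mu_1\to\kappa$. Thus the index $1$ is aligned for small $\psi$.

For (a), choose $\psi$ so small that also $2\eta\mu_1\ge1$. We have $g_2=(1+\eta-1/\mu_1)d_1$, so $d_2=d_1$ satisfies (2.2). The denominator of $\tilde\alpha_2$ is then zero.

For (b), put $\epsilon=\kappa^{-1/2}/10$. It suffices to treat $\eta=(1-\epsilon/2)/(2\kappa)$. We show that five steps lead from any aligned index to another one, with $d_k$ multiplied by $5/4+o(1)$. After renumbering and scaling, let $d_0=(1,0)^T$ and $g_0=(1+\eta)d_0$. All asymptotic statements refer to $\kappa\to\infty$ and are uniform for $|\mu_0-\kappa|\le1$.

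*First step.* We have $g_1=(1+\eta-1/\mu_0,0)^T$. Take $d_1=(1-\epsilon/\mu_0)(1,\kappa^{-3/2})^T$. By (2.4), $\mu_1=\epsilon$. The first component of $\xi_1$ is $(1-\epsilon)/\mu_0-\eta$, and the second is $O(\kappa^{-3/2})$. Therefore

$$2\kappa\|\xi_1\|=1-\tfrac32\epsilon+O(\kappa^{-1}),\qquad2\kappa\eta\|d_1\|=1-\tfrac12\epsilon+O(\kappa^{-3/2}),$$

and (2.2) holds for large $\kappa$.

*Second step.* Componentwise, $g_2=g_1-Ad_1/\epsilon\sim-\epsilon^{-1}(1,\kappa^{-1/2})^T$. Take $d_2=g_2$. By (2.4),

$$\mu_2=r_1+O(\epsilon/\kappa)=1+O(\kappa^{-3/2}).$$

*Third step.* We get $g_3=(I-A/\mu_2)g_2=Y(t,1)^T$, with $Y\sim\kappa^{1/2}/\epsilon$ and $t=O(\kappa^{-2})$. Take $d_3=g_3$. Then $\mu_3=r_2\to2$.

*Fourth step.* We get $g_4=(I-A/\mu_3)g_3=Y'(t',1)^T$, with

$$Y'=(1-\kappa/\mu_3)Y\sim-\frac{\kappa^{3/2}}{2\epsilon}=-5\kappa^2,\qquad t'=O(\kappa^{-3}).$$

Take $d_4=Y'(\zeta,1+s)^T$, where

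$$\zeta=\frac1{4\kappa},\qquad s=\frac{(\kappa-\mu_3)(t\zeta-t^2)}{\mu_3+\kappa t^2}=O(\kappa^{-2}).$$

Then $\|\xi_4\|/\|d_4\|\sim1/(4\kappa)$, so (2.2) holds for large $\kappa$. By (2.4) and the choice of $s$,

$$\mu_4=\mu_3+(\kappa-\mu_3)\frac{1+s+t\zeta}{1+t^2}=\kappa(1+s).$$

*Fifth step.* The second component of $g_5=g_4-Ad_4/\mu_4$ vanishes exactly, and the first is

$$Y'(t'-\zeta/\mu_4)\to5/4.$$

Take $d_5=g_5/(1+\eta)$. By (2.4), $\mu_5=\mu_4(1+O(\kappa^{-3}))=\kappa+O(\kappa^{-1})$. Hence the index $5$ is aligned.

For large $\kappa$, these five steps can be repeated indefinitely, and each repetition multiplies $\|g_k\|$ by at least $6/5$. *q.e.d.*

Theorems 2.5 and 4.1(a) prove (1.5). Corollary 2.8 and Theorem 4.1(b) prove (1.6), and hence (1.4).

## 5. Conclusions and discussions

Under the error rule (2.2), the worst-case tolerance of the inexact BB method over all dimensions is of order $1/\kappa$, and it is asymptotic to $1/(2\kappa)$. The constant has a simple origin. After a step of length about $1/\lambda_n$, the two errors in the secant difference can lower the curvature estimate by about $2\eta\lambda_n$, and this can cancel $\lambda_1$. Theorem 2.7 shows that, to leading order, nothing causes failure at a smaller tolerance.

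These are worst-case statements. They do not conflict with the large tolerances observed in [6], where the errors were random.

Three questions remain open. First, (1.6) shows that $1-2\kappa\eta^*(\kappa)$ lies between two powers of $\kappa$, but it does not determine the exponent. Second, the two bounds in (1.5) differ by a factor of $35$, which matters for moderate $\kappa$. Third, we do not know the sharp tolerance for Algorithm 3.1, for which Theorem 3.2 gives only a sufficient condition.
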